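# EXISTENCE AND NONEXISTENCE OF OPTIMAL CONTROLS WITH INFINITE HORIZON FOR PARABOLIC EQUATIONS WITH GRADIENT TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undiscounted problem with $L^p$ cost, $p>n+2$, is studied for the equation $y_t=\Delta y+\Gamma(y,\nabla y)+u$ in a bounded domain of $\mathbf R^n$. Here $\Gamma$ satisfies a sign condition and $|\Gamma(r,s)-\Gamma(r,0)|\le L\rho(|r|)|s|$, with $\rho$ nondecreasing.

It is proved that the states are global for all such $\Gamma$ if and only if $\int^\infty\rho^{-n/p}dr=\infty$. If $\rho(r)r^{-p/n}$ is eventually monotone, the same condition is necessary and sufficient for optimal controls to exist for all such $\Gamma$ and all initial states. In particular, an existence theorem of Cannarsa and Da Prato, which allows any $\rho$, does not hold as stated. For $\rho(r)=(1+r)^\mu$ and $p>n+2$, it holds exactly when $p\ge n\mu$.

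**Key words.** optimal control, infinite horizon, semilinear parabolic equations, nonexistence, blow-up, Osgood condition

**AMS subject classifications.** 49J20, 35K58, 35B44

## 1. Introduction and setting of the problem

Let $\Omega\subset\mathbf R^n$, $n\ge1$, be a bounded open set with smooth boundary, and fix
$$p>n+2,\qquad \frac{n+p}{2p}<\alpha<1-\frac1p .$$
We denote by $A$ the Dirichlet Laplacian in $X=L^p(\Omega)$ and by $D_A(\alpha,p)\subset C^1(\bar\Omega)$ the real interpolation space. We also use the following notation:

(i) $|\ |_\infty$ is the supremum norm on $\Omega$.

(ii) $\|\ \|_I$ is the norm of $L^p(I\times\Omega)$, for a time interval $I$.

Given $x\in D_A(\alpha,p)$, consider the problem of minimizing
$$J(u,x)=\frac1p\int_0^\infty\!\!\int_\Omega\{|y|^p+|u|^p\}\,d\xi\,dt\tag{1.1}$$
over all $u\in L^p(0,\infty;X)$, subject to
$$y_t=\Delta y+\Gamma(y,\nabla y)+u,\qquad y|_{\partial\Omega}=0,\qquad y(0)=x.\tag{1.2}$$
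A *state* is a mild solution of (1.2) that is continuous with values in $D_A(\alpha,p)$. A pair $(u,y)$ is *admissible* if $y$ is global and (1.1) is finite. The infimum of $J$ over admissible pairs is denoted by $V_\infty(x)$. A pair that attains it is *optimal*.

Let $\rho:[0,\infty[\to[1,\infty[$ be continuous and nondecreasing. Our hypothesis is the following.

$(\mathrm G_\rho)$ $\Gamma\in C^2(\mathbf R\times\mathbf R^n)$, and there exist $a\ge0$, $L\ge1$ such that
$$r\Gamma(r,0)\le ar^2,\qquad |\Gamma(r,s)-\Gamma(r,0)|\le L\rho(|r|)|s|.$$

This is the problem to which Cannarsa and Da Prato apply their abstract theory in [1, §6]. By the mean value theorem, their hypotheses (6.19)–(6.20) hold precisely when $(\mathrm G_\rho)$ holds for some $\rho$. Theorem 6.1 of [1] asserts, among other things, that an optimal pair exists at every $x$, however fast $\rho$ grows.

Later results for nonlinearities without gradient point in the same direction. Casas and Wachsmuth [3] treat a quadratic cost with finite horizon and a one-sided Lipschitz nonlinearity. They obtain bounded optimal controls with no growth condition and no upper bound on $n$. Casas and Kunisch [2] prove existence with infinite horizon, for $n\le3$ and constrained controls, whenever some control has finite cost. The negative results known to us are of a different kind. They concern nonuniqueness of minimizers [8], and minimizers that are measures when the cost grows linearly in the control [9].

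We show that, when the gradient is present, existence is governed by the condition
$$\int_1^\infty\rho(r)^{-n/p}\,dr=\infty.\tag{1.3}$$

THEOREM 1.1. *Assume* $(\mathrm G_\rho)$ *and* (1.3), *and let* $x\in D_A(\alpha,p)$. *Then the state is global for every* $u\in L^p_{\rm loc}([0,\infty[;X)$, *and there exists an optimal pair at* $x$.

The counterexamples satisfy the stronger condition
$$\Gamma\in C^\infty(\mathbf R\times\mathbf R^n),\qquad|\Gamma(r,s)|\le L\rho(|r|)|s|\quad\text{for some }L.\tag{1.4}$$
They thus obey the maximum principle, and bounded controls never cause blow-up.

THEOREM 1.2. *Suppose that the integral in* (1.3) *is finite.*

(i) *There exist* $\Gamma$ *satisfying* (1.4), $x\in C_c^\infty(\Omega)$, *and* $u\in L^p(0,\infty;X)\cap L^\infty(0,\infty;X)$ *such that* $|y(t)|_\infty$ *becomes unbounded in finite time.*

(ii) *Suppose also that*
$$\int_1^\infty r^{p-1}\Big(\frac{\log r}{\rho(r)}\Big)^n dr<\infty.\tag{1.5}$$
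*Then there exist* $\Gamma$ *satisfying* (1.4) *and* $x\in C_c^\infty(\Omega)$ *such that* $V_\infty(x)$ *is finite and no optimal pair exists at* $x$.

In this theorem, (1.5) is automatic if $\rho(r)r^{-p/n}$ is eventually monotone (see §6).

Consequently, the existence assertion of [1, Theorem 6.1] fails for every $\Omega$ and every $p>n+2$. So does that of [1, Theorem 4.4] under hypotheses (SL′), from which it is derived. The step at fault is the supremum bound drawn from [1, (4.8)]. It needs the supremum norm of the control, whereas the cost bounds only the $L^p$ norm. Our examples do not concern hypotheses (SL) of [1], and we do not discuss the Hamilton–Jacobi equation.

The idea behind Theorem 1.2(ii) is as follows. The initial state consists of a thin peak and a shallow well. The peak can be raised to any height at small cost, but a barrier keeps it away from the well. Changing $\Gamma$ near any one of a sequence of heights $H_j\to\infty$ allows the peak to travel and fill the well, which reduces the cost. We adjust the strengths of these changes so that it always pays to go higher.

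Some of the tools are classical. Singular barriers go back to Keller [5] and Osserman. Lemma 2.2 uses the bounded penalization of Lewy and Stampacchia (see [6, Chap. IV]). Lemma 3.1 is an elementary counterpart of the sharp density bounds for bounded drifts of Qian and Zheng [10]. The extremal drift there points at a fixed target, as ours does in §4.

Section 2 contains the comparison arguments. Theorem 1.1 is proved in §3, and the two parts of Theorem 1.2 in §§4 and 5. Power growth is discussed in §6.

## 2. Preliminaries

Assume $(\mathrm G_\rho)$. We have $\|e^{tA}\|_{\mathscr L(X;D_A(\alpha,p))}\le Ct^{-\alpha}$ and $\alpha<1-1/p$. So the contraction principle gives a unique maximal state for each $u\in L^p_{\rm loc}([0,\infty[;X)$. This state belongs to $W^{2,1}_p$ locally in positive time [7].

Since $\Gamma$ grows linearly in $s$, the singular Gronwall lemma [4] turns a bound for $|y|_\infty$ on a finite interval into a bound in $D_A(\alpha,p)$. Hence a state can be continued as long as it stays bounded.

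Also, $V_\infty(x)$ is always finite. Indeed, the sign condition gives $\Gamma(0,0)=0$, so the pair $y=e^{tA}x$, $u=-\Gamma(y,\nabla y)$ decays exponentially.

Let $Q=]t_0,t_1[\times\Omega$. We call a continuous function $v:\bar Q\to]-\infty,+\infty]$ *regular* if it belongs to $W^{2,1}_{p,\rm loc}$ on $Q\cap\{v<\infty\}$ and $\nabla v$ is bounded on each set $\{v\le N\}$. Differential inequalities are understood almost everywhere on the set where the functions are finite. We write
$$\mathcal Lv=v_t-\Delta v-\Gamma(v,\nabla v).$$

LEMMA 2.1. *Let* $G(t,\xi,r,s)$ *be Lipschitz in* $(r,s)$ *on bounded sets, uniformly in* $(t,\xi)$. *Let* $v,\bar v$ *be regular, with* $v$ *finite and* $v\le\bar v$ *on the parabolic boundary of* $Q$. *If*
$$v_t-\Delta v-G(\cdot,v,\nabla v)\le\bar v_t-\Delta\bar v-G(\cdot,\bar v,\nabla\bar v)\quad\text{on }\{v>\bar v\},$$
*then* $v\le\bar v$.

*Proof.* Set $e=v-\bar v$. On $\{e>0\}$ we have $e_t-\Delta e\le C(e+|\nabla e|)$. For $\delta>0$, the function $e_\delta=(e-\delta)^+$ vanishes near the parabolic boundary and near $\{\bar v=\infty\}$. Multiplying by it gives
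$$\frac d{dt}\int_\Omega e_\delta^2\le C'\int_\Omega e_\delta^2+C'\delta^2 .$$
Apply Gronwall's lemma and let $\delta\to0$. □

LEMMA 2.2. *Assume* (1.4). *Let* $v_1,v_2$ *be finite and regular, with* $f_i=(\mathcal Lv_i)^+$ *bounded. Let* $\bar v$ *be regular, with* $\mathcal L\bar v\ge0$ *and* $\bar v\ge v_i+1$. *Suppose that* $v_i\le0\le\bar v$ *on* $\partial\Omega$, *and that* $x\in D_A(\alpha,p)$ *satisfies* $v_i(t_0)\le x\le\bar v(t_0)$. *Then there is a control with* $0\le u\le f_1+f_2$ *whose state, starting from* $x$ *at* $t_0$, *exists on* $[t_0,t_1]$ *and satisfies* $v_i\le y\le\bar v$.

*Proof.* Set $\chi(\tau)=\min\{1,(1-\tau)^+\}$ and solve
$$\mathcal Ly=f_1\chi(y-v_1)+f_2\chi(y-v_2)=:u .$$
The right-hand side is bounded and Lipschitz in $y$. Comparison with $\pm(|x|_\infty+C(t-t_0))$ shows that $y$ exists on $[t_0,t_1]$. Each $v_i$ is a subsolution of this equation, and $\bar v$ is a supersolution. Lemma 2.1 gives the conclusion. □

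Finally, let $I=[t_0,t_0+h]$ and extend $u$ by zero outside $\Omega$. The *potential* of $u$ on $I$ is the solution of $z_t=\Delta z+|u|$ in $I\times\mathbf R^n$, $z(t_0)=0$, given by the heat kernel. By Hölder's inequality,
$$0\le z\le Ch^{\gamma+1/2}\|u\|_I,\qquad|\nabla z|\le Ch^\gamma\|u\|_I,\qquad\gamma=\frac12-\frac{n+2}{2p}>0.\tag{2.1}$$

## 3. Existence

LEMMA 3.1. *Let* $I$ *have length* $h$, *and let* $\lambda\ge1$, $N\ge0$. *Let* $v$ *be finite and regular on* $I\times\bar\Omega$, *with* $v\le N$ *on the parabolic boundary. If* $v_t-\Delta v\le\lambda|\nabla v|+|u|$ *on* $\{v>0\}$, *then*
$$v\le N+C\big(h^{\gamma+1/2}+\lambda^{n/p}h^{1-1/p}\big)\|u\|_I,\qquad C=C(n,p).$$

*Proof.* Suppose first that $\lambda^2h\le1$, and let $z$ be the potential of $u$. Comparison with $N+z+\lambda(t-t_0)\sup|\nabla z|$ yields $v\le N+Ch^{\gamma+1/2}\|u\|_I$.

Otherwise, divide $I$ into $q$ equal parts, with $\lambda^2h\le q\le2\lambda^2h$, and apply this bound on each part in turn. By Hölder's inequality the total increase is at most
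$$C\lambda^{-2\gamma-1}q^{1-1/p}\|u\|_I\le2C\lambda^{n/p}h^{1-1/p}\|u\|_I.\qquad\square$$

PROPOSITION 3.2. *Assume* $(\mathrm G_\rho)$ *and* (1.3), *and fix* $x$, $T$, *and* $R$. *The states of all controls with* $\|u\|_{[0,T]}\le R$ *exist on* $[0,T]$ *and are uniformly bounded in* $D_A(\alpha,p)$.

*Proof.* Set $v=e^{-at}y$ and $r_j=2^j(1+|x|_\infty)$. Suppose that $|v(t)|_\infty$ reaches $r_N$ by time $T$. Let $t_j$ be the first time at which it equals $r_j$.

On $I_j=[t_j,t_{j+1}]$, Lemma 3.1 applies to $\pm v$ with $\lambda_j=L\rho(e^{aT}r_{j+1})$. Therefore
$$r_j=r_{j+1}-r_j\le CT^{\gamma+1/2}R+C\lambda_j^{n/p}|I_j|^{1-1/p}\|u\|_{I_j}.$$
The first term on the right is at most $r_j/2$ for $j\ge j_0$, where $j_0$ does not depend on $u$. Summing, we find
$$\sum_{j=j_0}^{N-1}r_j\lambda_j^{-n/p}\le2CT^{1-1/p}R.$$
The full series diverges, by (1.3) and the monotonicity of $\rho$. Hence $N$ is bounded independently of $u$, and the assertion follows from §2. □

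*Proof of Theorem* 1.1. Global existence follows from Proposition 3.2. Let $(u_k,y_k)$ be a minimizing sequence. We may assume that $u_k\to u$ weakly in $L^p(0,\infty;X)$.

By Proposition 3.2 and $L^p$ regularity, $y_k-e^{tA}x$ is bounded in $W^{2,1}_p(]0,T[\times\Omega)$ for each $T$. This space is compactly embedded in $C([0,T];C^1(\bar\Omega))$, because $p>n+2$. Passing to the limit in the mild equation, we see that a subsequence of $y_k$ converges locally uniformly to the state of $u$. Lower semicontinuity gives $J(u,x)\le V_\infty(x)$. □

## 4. Blow-up

In this section and the next, the integral in (1.3) is finite. We set $m=p/n>1$ and $D=\operatorname{diam}\Omega$, and assume that the ball $B(0,4d)$ lies in $\Omega$. We fix $\Lambda\ge8$ such that
$$8\Lambda^{-1}\log\Lambda<d.\tag{4.1}$$
First we replace $\rho$ by a more regular function.

LEMMA 4.1. *There is a continuous function* $\kappa$ *on* $\mathbf R$, *equal to* $\Lambda$ *on* $]-\infty,1]$ *and of class* $C^1$ *on* $[1,\infty[$, *such that*
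$$\kappa(r)\le C\rho(|r|),\qquad1\le\frac{r\kappa'(r)}{\kappa(r)}\le2m-1\ \ (r>1),\qquad\int_1^\infty\kappa^{-1/m}dr<\infty.$$
*If* $\rho$ *satisfies* (1.5), *then so does* $\kappa$.

*Proof.* The function $f(\tau)=e^\tau\rho(e^\tau)^{-1/m}$ is integrable on $\mathbf R$, and $f(\tau-h)\ge e^{-h}f(\tau)$ for $h\ge0$. Set $\delta=1-1/m$ and $\tilde f=f*e^{-\delta|\cdot|}$. Then $\tilde f$ is integrable and of class $C^1$, with $\tilde f\ge f/2$ and $|\tilde f'|\le\delta\tilde f$. So we may take
$$\kappa(r)=\Lambda\big(r\tilde f(0)/\tilde f(\log r)\big)^m,\qquad r\ge1.$$
Condition (1.5) says that $(1+|\tau|)^{n/p}f\in L^p(\mathbf R)$. This property passes to $\tilde f$ by Young's inequality, since $1+|\tau|\le(1+|\tau-h|)(1+|h|)$. □

Define
$$w(r)=\max\{r,1\}\kappa(r),\qquad\ell(r)=\int_r^\infty\frac{d\tau}{w(\tau)},\qquad s_0(r)=\frac{4^{-m}}{\kappa(r)}.$$
Lemma 4.1 gives $\kappa(r)\ge r$, and $\kappa(\lambda r)\le\lambda^{2m}\kappa(r)$ for $\lambda,r\ge1$. It also gives
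$$0\le w'\le2m\kappa,\qquad\ell\ge\frac1{2m\kappa},\qquad\ell\le\frac1\kappa\text{ on }[1,\infty[,\qquad\ell\le\frac3\kappa\text{ on }[-1,\infty[.\tag{4.2}$$

We now construct a peak of height $H\ge4$. Write $k=\kappa(H)$ and $\varepsilon=k^{1/m-2}$, and set
$$C_H(R)=H-\varepsilon(\cosh kR-1).$$
Since $|C_H'|$ increases from $0$ to $\infty$ while $w(C_H)$ is nonincreasing, there is a unique $R_H>0$ at which the two are equal. Put $r_H=C_H(R_H)$. Define $U_H=C_H$ on $[0,R_H]$, which we call the *cap*. For $R\ge R_H$, the *flank*, define $U_H$ by
$$\ell(U_H(R))=R-R_H+\ell(r_H).\tag{4.3}$$
Thus $U_H'=-w(U_H)$ on the flank. The function $U_H$ is decreasing and of class $C^{1,1}$.

LEMMA 4.2. *There is* $M_0\ge8m$, *depending only on* $n$ *and* $p$, *such that the following hold for* $U=U_H(|\xi|)$ *and all* $H\ge4$.

(i) $r_H\ge H/2$, $R_H\ge1/k$, *and* $U_H\ge0$ *on* $[0,1/\Lambda]$.

(ii) *If* $U_H(R)=r\ge-1$, *then* $R\le8\kappa(r)^{-1}\log\kappa(r)<d$.

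(iii) *For* $|\xi|\ge1/k$,
$$s_0(U)\le|\nabla U|\le w(U),\qquad k^{1/m}(\partial_HU)^+-\Delta U\le M_0\kappa(U)|\nabla U|.$$

(iv) *For* $|\xi|<1/k$,
$$|\nabla U|\le2k^{1/m-1},\qquad k^{1/m}(\partial_HU)^+-\Delta U\le M_0k^{1/m}.$$

*Proof.* From $\sinh\ge\cosh-1$ we get $w(r_H)\ge k(H-r_H)$. As $w(H/2)\le kH/2$, this forces $r_H\ge H/2$. In particular,
$$k\le4^m\kappa(U)\quad\text{on the cap}.\tag{4.4}$$
Next, $\sinh kR_H=w(r_H)k^{1-1/m}$ lies between $8$ and $k^3$. Hence $1\le kR_H\le5\log k$. Between the levels $1$ and $0$ the slope of $U_H$ is $-\Lambda$. This proves (i). Assertion (ii) follows from $R\le R_H+\ell(r)$, (4.1), and (4.2), because $k\ge\kappa(r)\ge\Lambda$.

On the cap, $|\nabla U|=\varepsilon k\sinh kR\le w(U)$ and $-\Delta U\le n\varepsilon k^2\cosh kR$. Since $\partial_Hk\ge0$ and $\partial_H\varepsilon\ge-4m\varepsilon/H$, we also have there
$$\partial_HU\le1+\frac{4m}H(H-U)\le1+2m.\tag{4.5}$$
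As $\varepsilon k^2=k^{1/m}$, this proves (iv). On the part of the cap where $kR\ge1$,
$$|\nabla U|\ge\varepsilon k\ge1/k,\qquad k^{1/m}\le k|\nabla U|,\qquad-\Delta U\le2nk|\nabla U|.$$
Together with (4.4), these inequalities give (iii) on the cap.

On the flank, $|\nabla U|=w(U)$. We have $\ell(r_H)\le4^m/k\le4^mR_H$, so (4.3) yields $\ell(U)\le4^mR$. By (4.2), $1/R\le2m4^m\kappa(U)$. Since $U_H''\ge0$ on the flank,
$$-\Delta U\le2m4^m(n-1)\kappa(U)|\nabla U|.$$
Finally, $R_H$ is of class $C^1$ in $H$ by the implicit function theorem. When (4.3) is differentiated in $H$, the terms containing $\partial_HR_H$ cancel, leaving
$$\partial_HU=\frac{w(U)}{w(r_H)}\,(\partial_HC_H)(R_H).$$
By (4.4) and (4.5), $k^{1/m}(\partial_HU)^+\le(1+2m)4^m|\nabla U|$. This completes (iii). □

Given $H_0\ge4$, let $H(t)$ solve $H'=\kappa(H)^{1/m}$, $H(0)=H_0$. It tends to infinity at the finite time $t_\infty=\int_{H_0}^\infty\kappa^{-1/m}dr$. Set
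$$v_0(t,\xi)=U_{H(t)}(|\xi|),\qquad0\le t<t_\infty.\tag{4.6}$$
Since $p/m=n$, we have for every $k$
$$\int_{|\xi|<1/k}(k^{1/m})^p\,d\xi=|B(0,1)|.\tag{4.7}$$

*Proof of Theorem* 1.2(i). Choose a smooth $\Gamma$ with $0\le\Gamma\le2M_0\kappa(r)|s|$, and with $\Gamma\ge M_0\kappa(r)|s|$ for $|s|\ge s_0(r)$. By Lemma 4.2(ii) there is $x\in C_c^\infty(\Omega)$ with $x\ge v_0(0)$, and $v_0<0$ on $\partial\Omega$.

With $k=\kappa(H(t))$, let $u=M_0k^{1/m}$ for $t<t_\infty$ and $|\xi|<1/k$, and let $u=0$ elsewhere. By (4.7), $u$ has the required integrability. Lemma 4.2 gives $\mathcal Lv_0\le u$. So $y\ge v_0$ as long as both are defined, and $y$ becomes unbounded by time $t_\infty$. □

## 5. Nonexistence

We now assume (1.5) as well. We will define a family $\Gamma_\theta$, indexed by sequences $\theta=(\theta_j)_{j\ge1}$ in $[0,1]$, and then select one member.

We begin with a single $L^p$ function that lies above all the peaks. For $r\ge2$ and a constant $C_1\ge1$, set
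$$w_+(r)=\frac{w(r)}{C_1\log\kappa(r)},\qquad\ell_+(r)=\int_r^\infty\frac{d\tau}{w_+(\tau)}.$$
Then $w_+<w$ and $0\le w_+'\le2m\kappa$. Let $E$ be the inverse of $\ell_+$, with $E(0)=\infty$. Thus $E'=-w_+(E)$.

LEMMA 5.1. *If* $C_1$ *is large, then* $E$ *is defined on* $[0,D]$ *and satisfies* $E\ge U_H^++2$ *there, for all* $H\ge4$. *Moreover,* $E(|\xi|)\in L^p(B(0,D))$.

*Proof.* By (4.2) and the inequality $1/\tau\le\kappa'(\tau)/\kappa(\tau)$,
$$\frac{C_1\log\kappa(r)}{2m\kappa(r)}\le\ell_+(r)\le\frac{C_1(1+\log\kappa(r))}{\kappa(r)}.$$
Also $\kappa(r+2)\le9^m\kappa(r)$. For large $C_1$ we therefore have $\ell_+(2)\ge D$, and $\ell_+(r+2)\ge8\kappa(r)^{-1}\log\kappa(r)$ for $r\ge0$. Lemma 4.2(ii) now gives the first assertion.

Since $\log\kappa(r)\le C\log r$ for $r\ge2$, condition (1.5) for $\kappa$ shows that $\int_2^\infty r^{p-1}\ell_+(r)^n\,dr<\infty$. This is the second assertion. □

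Fix such a $C_1$. Next, let $Y>0$ solve $Y'=-Y\kappa(Y)$ on $]0,\infty[$ with $Y(0+)=\infty$, and put $Y=\infty$ on $]-\infty,0]$. We have $Y(\tau)\le e^{1-\Lambda\tau}$ for $\tau\ge1/\Lambda$. In view of (4.1),
$$Y(2d)\le1/16,\qquad Y''\le2m\kappa(Y)|Y'|.\tag{5.1}$$

Let $P=(3d,0,\dots,0)$. The well will be $-\psi$, where
$$\psi\in C_c^\infty(B(P,1/(4\Lambda))),\qquad0\le\psi\le\psi(P)=1/8,\qquad|\nabla\psi|\le\Lambda .$$

We now introduce a small parameter $T\in]0,1[$. The constant $M_0$ and the functions $\kappa,U_H,E,Y,\psi$ do not depend on it.

Choose $c\ge3d/T$ such that $Y(6(cT-2D))\le T$, and set
$$W(t,\xi)=Y(6(\xi_1-D+ct)),\qquad r_*=Y(6cT),\qquad M=2c+4M_0.$$
On $[0,T]\times\bar\Omega$ we have
$$W(0)=\infty,\quad W(T)\le T,\quad W\ge r_*>0,\quad W_t-\Delta W\ge-\tfrac12M\kappa(W)|\nabla W|.\tag{5.2}$$
The last inequality holds because $W_t=-c|\nabla W|$ and $\Delta W\le12m\kappa(W)|\nabla W|$.

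Choose $H_0\ge\max\{4,c\}$ so large that $t_\infty\le T$ in (4.6). For $j\ge1$ set
$$H_j=8^jH_0,\qquad v_j(\xi)=U_{H_j}(4|\xi|),$$
and define $t_j<t_\infty$ by $H(t_j)=H_j$. The initial state is
$$x=x_+-\psi,\qquad x_+\in C_c^\infty(B(0,d)),\qquad v_0(0)^+\le x_+\le v_0(0)^++1.\tag{5.3}$$

The nonlinearity will be defined on the half-plane $\Pi$ of points $(r,q)$, where $q=|s|\ge0$. Consider the closed set
$$\Sigma=\{(r,w_+(r)):r\ge2\}\cup\{(r,6\Lambda r):r_*\le r\le1\}.$$
To make $E$ and $W$ supersolutions, we will need $\Gamma$ to be very negative near $\Sigma$. The next lemma shows that the peaks can cross $\Sigma$ at little expense. For $O\subset\Pi$ write
$$N(v)=8M\kappa(v)|\nabla v|\,\mathbf 1_O(v,|\nabla v|).$$

LEMMA 5.2. *There is an open set* $O$, *with* $\Sigma\subset O\subset\{r>0,\ q>0\}$, *such that*
$$\int_0^{t_\infty}\!\!\int_\Omega N(v_0)^p\le T,\qquad\int_{\mathbf R^n}N(v_j)^p\le1\quad\text{for all }j\ge1.$$

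*Proof.* For $\lambda\in\{1,4\}$, the curve $R\mapsto(U_H(R),\lambda|U_H'(R)|)$ meets $\Sigma$ at most twice. Indeed, on the flank it can do so only at the level $\lambda/6$. On the cap, $U_H\ge2$ and $\lambda|U_H'|-w_+(U_H)$ is strictly increasing.

Consider the following measures on $\Pi$:

- $\nu_0$ is the image of Lebesgue measure on $]0,t_\infty[\times\Omega$ under $(v_0,|\nabla v_0|)$.
- $\nu_j$, $j\ge1$, is the image of Lebesgue measure on the cap of $v_j$ under $(v_j,|\nabla v_j|)$.
- $\nu_*$ is the image of $n|B(0,1)|d^{n-1}dr$ under $r\mapsto(r,4w(r))$.

On the flank of $v_j$ we have $|\nabla v_j|=4w(v_j)\ge1$, and $|\xi|<d$ where $v_j>0$. So, for every $j$, $\nu_*$ dominates the image of Lebesgue measure on the positive part of that flank.

The measure $\nu_j$ is finite and supported in $\{H_j/2\le r\le H_j\}$. Hence
$$\nu=(8M\kappa(r)q)^p\Big(\nu_*+\sum_{j\ge0}\nu_j\Big)$$
is locally finite. By the first paragraph, $\nu(\Sigma)=0$. Outer regularity provides $O$ with $\nu(O)\le T$. □

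Write $\sigma=q/w(r)$. Choose $b\in C^\infty(\Pi)$, with $|b|\le2M\kappa(r)$, such that
$$\begin{aligned}
&b=0&&\text{if }q\le s_0(r)/2,\\
&b\ge0&&\text{if }\sigma\le1,\\
&b\ge M_0\kappa&&\text{if }\sigma\le1\text{ and }q\ge s_0(r),\\
&b\le2M_0\kappa&&\text{if }\sigma\le3,\\
&b\le-M_0\kappa&&\text{if }3/2\le\sigma\le3,\\
&b\ge M\kappa&&\text{if }\sigma=4,\\
&b\le-M\kappa&&\text{if }\sigma\ge5.
\end{aligned}\tag{5.4}$$
Near each point of $\Pi$, a suitable constant meets all these requirements. They are convex, so a partition of unity yields $b$.

Next choose smooth functions $g_j$, with $0\le g_j\le4M\kappa$, compactly supported in $\{H_j/4<r<2H_j,\ 0<\sigma<5\}$, such that
$$g_j\ge3M\kappa\quad\text{if }H_j/2\le r\le H_j\text{ and }s_0(r)\le q\le4w(r).\tag{5.5}$$
Their supports are disjoint. Let $\zeta:\Pi\to[0,1]$ be smooth, supported in $O$, and equal to $1$ near $\Sigma$. Let $\hat b$ be smooth, with $M\kappa\le\hat b\le2M\kappa$. Define
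$$\tilde b_\theta=b+\sum_j\theta_jg_j,\qquad b_\theta=(1-\zeta)\tilde b_\theta-\zeta\hat b,\qquad\Gamma_\theta(r,s)=b_\theta(r,|s|)\,|s|.$$
The function $b_\theta$ vanishes near $\{q=0\}$, and $|b_\theta|\le6M\kappa$. So $\Gamma_\theta$ satisfies (1.4). Moreover,
$$b_\theta\ge\tilde b_\theta-8M\kappa\mathbf 1_O,\qquad\tilde b_\theta\ge b,\tag{5.6}$$
$$b_\theta\le-M\kappa\quad\text{on }\{\sigma\ge5\}\text{ and near }\Sigma.\tag{5.7}$$
We denote by $V^\theta$ the value of the problem with $\Gamma=\Gamma_\theta$ at the state (5.3).

PROPOSITION 5.3. *There is* $K>0$, *independent of* $T$, *such that* $V^0\ge K$.

*Proof.* Set $\Phi(\xi)=Y(2(\xi_1-d))-\psi(\xi)$. Then $\Phi\ge x$ in $\Omega$ and $\Phi\ge0$ on $\partial\Omega$. By (5.1), $\Phi(P)\le-1/16$ and $|\nabla\Phi|\le2w(\Phi)$. Where $\Phi\ge1$, we have
$$|\nabla\Phi|=2w(\Phi),\qquad\Delta\Phi\le4m\kappa(\Phi)|\nabla\Phi|.$$

Fix $\eta\in]0,1/128]$ with $e^{4m\eta}\le7/6$. By (4.2), $w(r+2\eta)\le\frac76w(r)$. Put
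$$C_2=\operatorname*{ess\,sup}_{\{\Phi<1\}}|\Delta\Phi|+6M_0\kappa(2)\Lambda,\qquad\tau_0=\min\{1,\eta/C_2\}.$$
Let $(u,y)$ be admissible for $\Gamma_0$, and let $z$ be the potential of $u$ on $[0,\tau_0]$. By (2.1) there is $\eta'>0$ such that $z,|\nabla z|\le\eta$ whenever $\|u\|_{[0,\tau_0]}\le\eta'$. Assume that this is the case, and set $\bar y=\Phi+z+C_2t$.

For $t\le\tau_0$ we have $\Phi\le\bar y\le\Phi+2\eta$, and the point $(\bar y,|\nabla\bar y|)$ satisfies $\sigma\le3$. Where $\Phi<1$, (5.4) gives
$$\Delta\Phi+\Gamma_0(\bar y,\nabla\bar y)\le C_2 .$$
Where $\Phi\ge1$, we also have
$$\sigma\ge\frac{2w(\Phi)-\eta}{\frac76w(\Phi)}\ge\frac32 .$$
There, by (5.4) and $M_0\ge8m$,
$$\Gamma_0(\bar y,\nabla\bar y)\le-\tfrac12M_0\kappa(\Phi)|\nabla\Phi|\le-\Delta\Phi .$$
In both cases $\mathcal L\bar y\ge|u|$, so $y\le\Phi+2\eta$ on $[0,\tau_0]$.

Let $B$ be a ball about $P$ on which $\Phi\le-3/64$. Then $y\le-1/32$ on $[0,\tau_0]\times B$. Thus every admissible pair costs at least
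$$K=\tfrac1p\min\{\eta'^p,\ \tau_0|B|\,32^{-p}\}.$$
None of these constants depends on $T$. □

PROPOSITION 5.4. *There is* $C_*$, *independent of* $T$ *and* $\theta$, *such that* $V^\theta\le C_*T$ *whenever* $\theta_j=1$ *for some* $j$.

*Proof.* In this proof, $C$ is independent of $T$, $\theta$, and $j$. Let $\pi(t)=0$ for $t\le t_j$ and $\pi(t)=P$ for $t\ge t_j+T$, with $\pi$ affine in between. Then $|\pi'|\le c$. Set $\bar v=E(|\xi-\pi(t)|)$. By (5.7),
$$\mathcal L\bar v\ge\big(M\kappa(\bar v)-c-2m\kappa(\bar v)\big)|\nabla\bar v|\ge0.$$
The point $(-\psi,|\nabla\psi|)$ lies outside $O$ and satisfies $\sigma\le1$. Hence $\mathcal L(-\psi)\le|\Delta\psi|\le C$.

We build a control in four steps. Lemmas 4.2(ii) and 5.1 supply the orderings required by Lemma 2.2.

*Step* 1: *raising the peak.* Let $k=\kappa(H(t))$. By Lemma 4.2, (5.4), and (5.6),
$$\mathcal Lv_0\le M_0k^{1/m}\mathbf 1_{\{|\xi|<1/k\}}+N(v_0).$$
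Apply Lemma 2.2 on $[0,t_j]$ to $v_0$, $-\psi$, and $\bar v$. By (4.7) and Lemma 5.2, the control satisfies $\|u\|^p_{[0,t_j]}\le CT$. At the end of this step, $y(t_j)\ge U_{H_j}(|\xi|)\ge v_j$.

*Step* 2: *moving the peak.* On $[t_j,t_j+T]$ let $v=v_j(\xi-\pi(t))$ and $k=\kappa(H_j)\ge c$. Where $4|\xi-\pi(t)|\ge1/k$, Lemma 4.2(iii) gives
$$v_t-\Delta v\le(c+4M_0\kappa(v))|\nabla v|\le M\kappa(v)|\nabla v|.$$
At these points $\tilde b_\theta(v,|\nabla v|)\ge M\kappa(v)$. On the flank this holds because $\sigma=4$. On the cap it follows from (5.5), since $\theta_j=1$.

At the remaining points, $|\nabla v|\le8k^{1/m-1}\le\Lambda$. So $\tilde b_\theta\ge0$ there, and $v_t-\Delta v\le(8+16M_0)k^{1/m}$. Altogether,
$$\mathcal Lv\le Ck^{1/m}\mathbf 1_{\{|\xi-\pi(t)|<1/k\}}+N(v).$$
Lemma 2.2, applied to $v$, $-\psi$, and $\bar v$, gives a control with $\|u\|^p_{[t_j,t_j+T]}\le CT$. By Lemma 4.2(i), $v_j(\xi-P)\ge0$ on the support of $\psi$. Therefore
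$$y(t_j+T)\ge\max\{v_j(\cdot-P),-\psi\}\ge0.$$

*Step* 3: *removing the peak.* On the next interval of length $T$, take $u=0$. The point $(W,|\nabla W|)$ either satisfies $\sigma=6$ or lies on $\Sigma$. So $\mathcal LW\ge0$, by (5.2) and (5.7). Comparison with $0$, $\bar v$, and a time translate of $W$ gives $0\le y\le\bar v$ and $y(t_j+2T)\le T$.

*Step* 4. For $t\ge t_j+2T$, take $u=-y$. By comparison, $0\le y\le Te^{-(t-t_j-2T)}$.

The first three steps last at most $3T$, and $|y|\le\bar v$ throughout them. By Lemma 5.1, the total cost is at most $CT$. □

As the horizon is infinite, we also need the following bound.

LEMMA 5.5. *For every* $\theta$, *the state of each admissible pair for* $\Gamma_\theta$ *is bounded above on* $[0,\infty[\times\Omega$.

*Proof.* Let $z$ be the potential of $u$ on $[t_0,t_0+T]$. By (2.1), $z$ and $\nabla z$ tend to zero uniformly as $t_0\to\infty$. Set $\bar y=W(t-t_0)+z$. For large $t_0$ we have $|\nabla\bar y|\ge|\nabla W|/2$, because $|\nabla W|\ge6\Lambda r_*$.

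Moreover, for large $t_0$, (5.7) applies at $(\bar y,|\nabla\bar y|)$. Where $W\ge1$, this point satisfies $\sigma\ge5$, since $|\nabla W|=6w(W)$ and $w'\le2mw$. Where $W\le1$, it is uniformly close to a compact part of $\Sigma$.

Now (5.2) gives $\mathcal L\bar y\ge|u|$. Hence $y(t_0+T)\le T+1$ for all large $t_0$. On bounded time intervals, $y$ is bounded by continuity. □

*Proof of Theorem* 1.2(ii). Fix $T$ so small that $K_*:=C_*T<K$.

First, $V^\theta$ is continuous in each coordinate. Suppose that $\theta$ and $\theta'$ differ only in the $j$th one. Since $g_j$ has compact support in $\{r>1\}$,
$$|\Gamma_\theta(r,s)-\Gamma_{\theta'}(r,s)|\le\delta|r|,\qquad\delta=C_j|\theta_j-\theta_j'|.$$
If $(u,y)$ is admissible for $\Gamma_\theta$, then the same $y$ is a state for $\Gamma_{\theta'}$, with control $u+(\Gamma_\theta-\Gamma_{\theta'})(y,\nabla y)$. Thus $V^{\theta'}\le(1+\delta)^pV^\theta$, and symmetrically.

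We now define finitely supported sequences $\theta^i$, with values $K_i=V^{\theta^i}>K_*$, and increasing indices $j_i$. Start from $\theta^0=0$ and $j_0=0$, as Proposition 5.3 allows.

Given $\theta^i$, choose an admissible pair $(u_i,y_i)$ for $\Gamma_{\theta^i}$ with cost at most $K_i+2^{-i}$. By Lemma 5.5 there is $j_{i+1}>j_i$ such that
$$\sup y_i<H_{j_{i+1}}/4.$$
Let the coordinate of $\theta^i$ with index $j_{i+1}$ increase from $0$ to $1$. The value varies continuously from $K_i$ to a number at most $K_*$, by Proposition 5.4. So we can choose this coordinate to obtain $\theta^{i+1}$ with
$$K_{i+1}=\tfrac12(K_i+K_*).$$

Let $\theta$ be the coordinatewise limit of the $\theta^i$, and take $\Gamma=\Gamma_\theta$. Then
$$\Gamma(r,s)=\Gamma_{\theta^i}(r,s)\quad\text{for }r\le H_{j_{i+1}}/4.\tag{5.8}$$
Every $(u_i,y_i)$ is therefore admissible for $\Gamma$, and $V_\infty(x)\le\lim K_i=K_*$.

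On the other hand, let $(u,y)$ be any admissible pair for $\Gamma$. By Lemma 5.5 and (5.8), it is admissible for $\Gamma_{\theta^i}$ when $i$ is large. Hence $J(u,x)\ge K_i>K_*$. So $V_\infty(x)=K_*$, and this value is not attained. □

*Remark* 5.6. The same proof gives a counterexample for any prescribed finite horizon. One takes $\tau_0$ smaller than the horizon in Proposition 5.3. The upper bound of Proposition 5.4 is inherited, and Lemma 5.5 is not needed.

## 6. Application to nonlinearities with power growth

THEOREM 6.1. *Let* $p>n+2$, *and suppose that* $\rho(r)r^{-p/n}$ *is monotone for large* $r$. *Then the following are equivalent.*

(i) *Condition* (1.3) *holds.*

(ii) *For every* $\Gamma$ *satisfying* $(\mathrm G_\rho)$, *every* $x\in D_A(\alpha,p)$, *and every* $u\in L^p(0,\infty;X)$, *the state is global.*

(iii) *For every* $\Gamma$ *satisfying* $(\mathrm G_\rho)$ *and every* $x\in D_A(\alpha,p)$, *there is an optimal pair.*

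*Proof.* By Theorem 1.1, (i) implies (ii) and (iii). Suppose that (i) fails. The function $f$ in the proof of Lemma 4.1 is then integrable and eventually monotone, so $f(\tau)=O(1/\tau)$ as $\tau\to\infty$. Since $p>n+1$, we get $\int_1^\infty f(\tau)^p\tau^n\,d\tau<\infty$, which is (1.5). By Theorem 1.2, both (ii) and (iii) fail. □

For example, let
$$\rho(r)=(1+r)^\mu\big(\log(e+r)\big)^{\mu'},\qquad\mu,\mu'\ge0.$$
Then (ii) and (iii) hold exactly when $\mu<p/n$, or when $\mu=p/n$ and $\mu'\le p/n$. In particular, for $\rho(r)=(1+r)^\mu$, the existence assertion of [1, Theorem 6.1] is valid throughout the class $(\mathrm G_\rho)$ if and only if its hypothesis $p>n+2$ is supplemented by $p\ge n\mu$.

*Remark* 6.2. Two questions are not settled here. One is whether optimal pairs always exist for those irregular $\rho$ that violate both (1.3) and (1.5). The other is whether existence can be restored in Theorem 1.2(ii) by a notion of state wider than that of [1], allowing continuation past blow-up.

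## REFERENCES

[1] P. CANNARSA AND G. DA PRATO, *Nonlinear optimal control with infinite horizon for distributed parameter systems and stationary Hamilton–Jacobi equations*, SIAM J. Control Optim., 27 (1989), pp. 861–875.

[2] E. CASAS AND K. KUNISCH, *Infinite horizon optimal control problems for a class of semilinear parabolic equations*, SIAM J. Control Optim., 60 (2022); arXiv:2112.06535.

[3] E. CASAS AND D. WACHSMUTH, *A note on existence of solutions to control problems of semilinear partial differential equations*, SIAM J. Control Optim., 61 (2023); arXiv:2203.12996.

[4] D. HENRY, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics 840, Springer-Verlag, Berlin, 1981.

[5] J. B. KELLER, *On solutions of* $\Delta u=f(u)$, Comm. Pure Appl. Math., 10 (1957), pp. 503–510.

[6] D. KINDERLEHRER AND G. STAMPACCHIA, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

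[7] O. A. LADYZHENSKAYA, V. A. SOLONNIKOV, AND N. N. URAL'TSEVA, *Linear and Quasilinear Equations of Parabolic Type*, American Mathematical Society, Providence, RI, 1968.

[8] D. PIGHIN, *Nonuniqueness of minimizers for semilinear optimal control problems*, J. Eur. Math. Soc., 25 (2023), pp. 2127–2162.

[9] A. C. PONCE AND N. WILMET, *Optimal control of nonlinear elliptic problems with sparsity*, arXiv:1712.06159.

[10] Z. QIAN AND W. ZHENG, *Sharp bounds for transition probability densities of a class of diffusions*, C. R. Acad. Sci. Paris Sér. I, 335 (2002), pp. 953–957.
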